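# On Learning Higher-Order Discrete Graphical Models at Pairwise Cost: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the graph of a discrete graphical model, with $p$ variables, $m$ states per variable and factors of order up to $c$, can be recovered in time nearly quadratic in $p$. General-purpose algorithms take time $p^{\Theta(c)}$. Jalali, Ravikumar, Vasuki and Sanghavi showed, under incoherence and other conditions, that pairwise group-sparse regression finds the edges that are stronger than a multiple of $\Delta$, the total size of the higher-order factors at a node.

We first show that $\Delta$ can be replaced by $\Delta^2$, without incoherence, when an edge is measured by its average pairwise effect. We then locate the threshold for exact recovery, including its constant. Let $s_{\min}$ be the smallest edge strength, and let $\gamma\le\Delta$ be the distance of the conditional distributions from the pairwise family. If $\gamma^2\le(1-\epsilon)s_{\min}$, the graph can be recovered from $O(\log p)$ samples in time $O(p^2\log p)$, for every fixed order $c$. If only $\gamma^2\le(1+\epsilon)s_{\min}$, statistical query algorithms of constant tolerance need $\Omega(p^c)$ queries.

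## 1 Introduction

**Markov Random Fields and Structure Learning.** The graph of a Markov random field (MRF) records which pairs of variables interact directly. Structure learning is the problem of estimating this graph from independent samples. For sparse discrete models, a number of samples logarithmic in the dimension $p$ suffices. The obstacle is computation, since there are about $p^c$ candidate factors of order $c$.

**Pairwise methods and Model mismatch.** Jalali et al. [1] proposed fitting a pairwise model even when the true model has higher-order factors. Their Theorem 2 shows that group-sparse logistic regression then excludes all non-edges, and includes every edge whose pairwise parameters have norm at least a multiple of
$$\frac1{C_{\min}}\left(\sqrt{\frac{\log p}{n}}+\frac{m}{\sqrt n}+\|\bar\Theta^*_{P^c}\|_1\right).$$
Here $n$ is the sample size, $C_{\min}$ is a lower bound on a Fisher information, and $\|\bar\Theta^*_{P^c}\|_1$ is the $\ell_1$ norm of the higher-order parameters at a node. The theorem assumes a hierarchical model, incoherence, eigenvalue bounds and a small mismatch. It also requires $n\gtrsim m^2d^{3c/2-1}\log p$, where $d$ is the degree. For exact recovery, the weakest edge must therefore outweigh all the higher-order factors at a node combined.

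**Our Results: Pairwise fits.** We measure a pair $(r,u)$ by its *strength* $s_{ru}$, a weighted average of its conditional log odds ratios. Let $\Delta\le\max_r\|\bar\Theta^*_{P^c}\|_1$ be the size of the higher-order factors at a node, and let $W$ bound the group norm of the parameters at a node. Theorem 1 gives a procedure that fits only pairwise models, excludes all non-edges, and includes every edge whose strength exceeds an absolute constant times
$$mW\sqrt{\frac{\log (pm)}{n}}+\Delta^2 .$$
It assumes neither hierarchy nor incoherence. The order and the degree enter only through $W$ and $\Delta$.

**Our Results: A sharp threshold.** Our main result, Theorem 2, concerns exact recovery. It replaces $\Delta$ by a smaller quantity $\gamma$, where $\gamma^2$ is a Kullback–Leibler distance to the pairwise family. For fixed $\epsilon>0$, it recovers the graph in time $O(p^2\log p)$ whenever $\gamma^2\le(1-\epsilon)s_{\min}$. In fact each edge need only be compared with the factors that contain an edge no stronger than itself. The pairwise effects may be much smaller than the higher-order ones, and no decay of correlations is required.

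Theorem 3 shows that both the exponent $2$ and the constant $1$ are optimal for statistical query algorithms: with $1+\epsilon$ in place of $1-\epsilon$, the cost rises to order $p^c$.

Our estimator is not that of [1], whose nodewise coefficients do have bias of order $\Delta$ (Remark 1). When our bounds are expressed through the parameters, a constant $\nu$ takes the place of $C_{\min}$ (Lemma 1). We do not claim that the hypotheses of [1] imply a lower bound on $\nu$.

**Existing approaches.** For pairwise models, the incoherence conditions of [1, 2] were removed by Bresler [3], Vuffray et al. [4], Klivans and Meka [5] and Wu et al. [6]. Higher-order models can be learned from $O(\log p)$ samples [5, 7, 8], but in time $p^{\Theta(c)}$. Noisy parities suggest that this is unavoidable in the worst case [5, 9]. Faster algorithms are known under correlation decay [10], and when Glauber dynamics are observed instead of independent samples [11]. We know of no earlier guarantee at pairwise cost whose dependence on the mismatch is better than linear.

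We use several known ideas. Our edge strength is an expected conditional covariance, and the bias of its estimate is known to be a product of two regression errors [12]. This fact underlies the test of Shah and Peters [13] and the graph estimator of Xiang and Simon [14]. There the regressions are consistent and the product is a remainder term. Here they are misspecified and the product determines the threshold. Our screening step is a form of matching pursuit [15]. Building a small superset of each neighborhood and then pruning it follows [3], and growing higher-order factors from lower-order ones appears in [16]. The lower bound uses the standard Fourier argument for statistical queries [9, 17].

## 2 Problem Setup and Notation

**MRFs and their Parameterization.** Let $V=\{1,\dots,p\}$ and $X\in\{1,\dots,m\}^p$. For $C\subseteq V$, let $\phi_C(x)$ be the vector of indicators of the events $x_C=v$, for $v\in\{1,\dots,m-1\}^C$. It has at most one nonzero entry. As in [1],
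$$\mathbb P(x)\propto\exp\Big\{\sum_{1\le|C|\le c}\theta_C(x)\Big\},\qquad \theta_C(x):=\langle\theta_C,\phi_C(x)\rangle .$$
The edge set $E^*$ consists of the pairs contained in some $C$ with $\theta_C\ne0$.

Let $\operatorname{osc}\theta_C=\max_x\theta_C(x)-\min_x\theta_C(x)$, which lies between $\|\theta_C\|_\infty$ and $\|\theta_C\|_1$. The sizes of the higher-order factors at a node and at a pair are
$$\Delta=\max_r\sum_{C\ni r,\ |C|\ge3}\operatorname{osc}\theta_C,\qquad \Delta_{ru}=\sum_{C\supsetneq\{r,u\}}\operatorname{osc}\theta_C .$$

**Edge Strength.** For $j<m$, put $A_{rj}=\mathbf 1[X_r=j]$ and $I_{rj}=\mathbf 1[X_r\in\{j,m\}]$. Given $r\ne u$ and $j,k<m$, write
$$I=I_{rj}I_{uk},\qquad \mu=\mathbb E[A_{rj}\mid I=1,X_{\setminus ru}],\qquad \mu'=\mathbb E[A_{uk}\mid I=1,X_{\setminus ru}],$$
where $X_{\setminus ru}$ omits $X_r$ and $X_u$. Define
$$\Gamma_{ru;jk}=16\,\mathbb E\big[I(A_{rj}-\mu)(A_{uk}-\mu')\big],\qquad s_{ru}=\max_{j,k<m}|\Gamma_{ru;jk}|,\qquad s_{\min}=\min_{(r,u)\in E^*}s_{ru}.$$
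A covariance of two indicators is at most $1/4$ in absolute value, so $s_{ru}\le4$. The factor $16$ makes $s_{ru}\approx|\theta_{ru}|$ in a binary pairwise model with small parameters.

**Lemma 1 (Strength and Parameters).** *Let $J=\sum_{C\supseteq\{r,u\}}\theta_C(x)$, evaluated at $x_r=j$, $x_u=k$ and $x_{\setminus ru}=X_{\setminus ru}$. Then $\Gamma_{ru;jk}=\mathbb E[wJ]$ for a positive function $w$ of $X_{\setminus ru}$. Hence non-edges have strength $0$, and every edge satisfies*
$$s_{ru}\ge\nu\,\big(\|\theta_{ru}\|_\infty-\Delta_{ru}\big),$$
*where $\nu$ is the minimum of $\mathbb E w$ over edges and states. If all single-site conditional probabilities are at least $\kappa$, then $\nu\ge16\kappa^4$.*

*Proof.* Let $P_{ab}=\mathbb P(X_r=a,X_u=b\mid X_{\setminus ru})$ and $\Sigma=P_{jk}+P_{jm}+P_{mk}+P_{mm}$. Then
$$\Gamma_{ru;jk}=16\,\mathbb E\,\frac{P_{jk}P_{mm}-P_{jm}P_{mk}}{\Sigma},\qquad J=\log\frac{P_{jk}P_{mm}}{P_{jm}P_{mk}} .$$
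By the mean value theorem, the difference of the two products equals $\Lambda J$ for some $\Lambda$ between them. Take $w=16\Lambda/\Sigma$, and note that $|J-\theta_{ru;jk}|\le\Delta_{ru}$. For the last claim, use $P_{ab}\ge\kappa^2$ and $\Sigma\le1$. □

### 2.1 Pairwise Model Selection

Our procedures use three subroutines and a known bound $W\ge1$. We write $\widehat{\mathbb E}$ for an average over a batch of samples.

**Fit$(U,F,\xi)$.** Here $U$ is a node or a pair of nodes, $F$ is a graph on $V$, and $\xi>0$. Let $\mathcal A(U,F)$ consist of the sets $C$ that meet $U$ and either have size at most $2$ or are cliques of $F$ of size at most $c$. For $\beta=(\beta_C)_{C\in\mathcal A(U,F)}$, let $\mathbb P_\beta(x_U\mid x_{\setminus U})\propto\exp\sum_C\beta_C(x)$. Consider the group-sparse multiclass logistic regression
$$\min_\beta\ -\widehat{\mathbb E}\log\mathbb P_\beta(X_U\mid X_{\setminus U})\quad\text{subject to}\quad \sum_C\|\beta_C\|_2\le|U|\,W. \tag{1}$$
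Run $\lceil512W^2/\xi\rceil$ Frank–Wolfe steps on (1), starting from $\beta=0$, and return the result $\hat\beta$. Each step adds at most one nonzero group.

**Screen$(g,\eta)$.** The input is a fit for every node $v$. Let $V_v$ be the union of $\{v\}$ and the sets $C$ with nonzero parameters in that fit. Let $\hat\pi_{vk}$ be the fitted probability of $X_v=k$, given $I_{vk}=1$ and $X_{\setminus v}$. The residual
$$Z_{vk}=A_{vk}-I_{vk}\hat\pi_{vk}$$
lies in $[-1,1]$ and depends only on the variables in $V_v$. For each node $r$ and state $j<m$, start from $f=\hat\pi_{rj}$ and repeat the following at most $\lfloor g/(16\eta^2)\rfloor$ times.

1. Look for $(v,k)$ with $r\notin V_v$ such that $\widehat{\mathbb E}[(A_{rj}-I_{rj}f)Z_{vk}]$ exceeds $2\eta$ in absolute value. If there is none, stop.
2. Replace $f$ by $f\pm\eta Z_{vk}$, using the sign of that average.

Let $L_r$ be the union of $V_r\setminus\{r\}$ and the sets $V_v$ of all nodes $v$ selected for $r$. Return the graph that joins each $r$ to the members of $L_r$. By construction,
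$$|L_r|\le\Big(1+\frac{mg}{16\eta^2}\Big)\max_v|V_v| . \tag{2}$$

**Score$(r,u)$.** The input is a fit for $U=\{r,u\}$. Let $\hat\mu,\hat\mu'$ be the values of $\mu,\mu'$ under that fit. Return
$$\hat s_{ru}=\max_{j,k<m}\big|16\,\widehat{\mathbb E}[I(A_{rj}-\hat\mu)(A_{uk}-\hat\mu')]\big| .$$

**Procedure 1** has a threshold $\lambda$.

1. Run Fit$(r,\emptyset,\lambda/10)$ for every node $r$, and let $F=$ Screen$(\lambda,\lambda/48)$.
2. For every edge $(r,u)$ of $F$, run Fit$(\{r,u\},\emptyset,\lambda/10)$ and then Score$(r,u)$.
3. Output the edges of $F$ with $\hat s_{ru}>\lambda$.

### 2.2 Higher-order Model Selection

The screened graph is sparse, so we can afford to fit higher-order factors on its cliques. This reduces the mismatch, which allows the next screening to find weaker edges.

**Procedure 2** has parameters $\alpha,\epsilon\in(0,1)$. It starts from $F=\emptyset$ and $t=4$.

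1. While $t\ge\alpha$:
   - run Fit$(r,F,\epsilon t/4)$ for every node $r$;
   - replace $F$ by Screen$\big((1-3\epsilon/4)t,\ \epsilon t/192\big)$;
   - replace $t$ by $(1-\epsilon/2)t$.
2. For every edge $(r,u)$ of $F$, run Fit$(\{r,u\},F,\alpha/6)$ and then Score$(r,u)$.
3. Output the edges of $F$ with $\hat s_{ru}>\alpha/2$.

### 2.3 Notation

Each stage (a round of fits, a screening, or the scoring) uses a fresh batch of samples. We analyze a stage conditionally on the earlier batches. The letter $K$ denotes sufficiently large absolute constants, and $\delta\in(0,1/2)$ is a failure probability. Running times count arithmetic operations.

The error of a fit is measured by
$$D_U(\beta)=8\,\mathbb E\,\mathrm{KL}\big(\mathbb P(X_U=\cdot\mid X_{\setminus U})\,\big\|\,\mathbb P_\beta(\cdot\mid X_{\setminus U})\big),$$
and $D^*_U(F)$ is its minimum over the feasible set of (1). Let $\pi_{rj}=\mathbb E[A_{rj}\mid I_{rj}=1,X_{\setminus r}]$. For a function $f$ of $X_{\setminus r}$, put
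$$\mathcal E_{rj}(f)=16\,\mathbb E\big[I_{rj}(\pi_{rj}-f)^2\big].$$

## 3 Pairwise Fits of Discrete Graphical Models

### 3.1 Assumptions

The true model may have any order and any degree. We assume the following.

(A1) **Boundedness:** $\|\theta_r\|_2+\sum_{u\ne r}\|\theta_{ru}\|_2\le W$ for every node $r$.

(A2) **Threshold:** $0<\lambda\le2$ and $\lambda\ge5\Delta^2$.

The next lemma controls the fits, whether or not the fitted family contains the true model.

**Lemma 2 (Sparse Fits).** *Write $\mathcal A=\mathcal A(U,F)$.*

*(a) If the batch has $n\ge Km^2W^2\xi^{-2}\log(2|\mathcal A|/\delta)$ samples, then with probability at least $1-\delta$ the output of Fit satisfies $D_U(\hat\beta)\le D^*_U(F)+\xi$.*

*(b) If $(\theta_C)_{C\in\mathcal A}$ is feasible for (1), then $D^*_U(F)\le\big(\sum_C\operatorname{osc}\theta_C\big)^2$, where the sum is over the sets $C\notin\mathcal A$ that meet $U$.*

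*Proof.* Part (a). The loss at $x$ is $\log\sum_ye^{z_y}-z_{x_U}$. Here $y$ ranges over the at most $m^2$ states of $X_U$, and $z_y=\sum_C\beta_C(y,x_{\setminus U})\in[-2W,2W]$.

We first bound the optimization error. Along a difference of two feasible points, the second derivative of the loss is the variance of a quantity bounded by $4W$. It is thus at most $H=16W^2$. Under such a bound, $N$ Frank–Wolfe steps come within $2H/(N+2)$ of the minimum [18, Theorem 1]. For our choice of $N$ this is at most $\xi/16$.

For the statistical error we use the vector contraction inequality of Maurer [19]. If $h_1,\dots,h_n$ are $L$-Lipschitz in the Euclidean norm and the $\varepsilon$'s are independent random signs, then
$$\mathbb E\sup_\beta\sum_i\varepsilon_ih_i(z^{(i)}(\beta))\le\sqrt2\,L\ \mathbb E\sup_\beta\sum_{i,y}\varepsilon_{iy}z_y^{(i)}(\beta).$$
Our loss is $\sqrt2$-Lipschitz in $z$. By symmetrization, each one-sided uniform deviation between the empirical and expected loss has mean at most
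$$\frac{8W}{n}\,\mathbb E\max_{C\in\mathcal A}\Big\|\sum_{i,y}\varepsilon_{iy}\phi_C\big(y,x^{(i)}_{\setminus U}\big)\Big\|_2\le\frac{8mW}{\sqrt n}\Big(1+\sqrt{2\log|\mathcal A|}\Big).$$
The last step holds because each norm has mean at most $m\sqrt n$ and changes by at most $2$ when one sign is flipped, so it is sub-Gaussian with variance proxy $m^2n$.

The loss takes values in an interval of length $8W$. McDiarmid's inequality therefore bounds both deviations by $\xi/32$ with probability at least $1-\delta$. The expected loss of $\hat\beta$ is then within $\xi/8$ of its minimum. Since $D_U$ is $8$ times the expected loss, up to an additive constant, the claim follows.

Part (b). Take $\beta=(\theta_C)_{C\in\mathcal A}$, and let $\psi$ be the sum of the omitted factors. Fix $x_{\setminus U}$, and let $P$ be the true conditional law of $X_U$. Then $\mathbb P_\beta\propto Pe^{-\psi}$, so Hoeffding's lemma gives
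$$\mathrm{KL}(P\|\mathbb P_\beta)=\mathbb E_P\psi+\log\mathbb E_Pe^{-\psi}\le(\operatorname{osc}\psi)^2/8 .\qquad\square$$

### 3.2 Main Theorem

**Theorem 1.** *Assume (A1) and (A2). Procedure 1, run on*
$$n=\big\lceil K\,m^2W^2\lambda^{-2}\log(pm/\delta)\big\rceil$$
*samples, takes time $\mathrm{poly}(m,W,1/\lambda)\,p^2\log(p/\delta)$. With probability at least $1-\delta$:*

*(a) It outputs no pair outside $E^*$.*

*(b) It outputs every edge with $s_{ru}>2\lambda$. In particular, it outputs every edge with $\|\theta_{ru}\|_\infty>\Delta_{ru}+2\lambda/\nu$.*

We need two lemmas. The first contains the product formula for the bias [12, 13].

**Lemma 3 (Product of Errors).** *Fix $r\ne u$ and $j,k<m$, and write $\|q\|^2=16\,\mathbb E[Iq^2]$. For all functions $f,h$ of $X_{\setminus ru}$,*
$$\Big|16\,\mathbb E\big[(A_{rj}-I_{rj}f)(A_{uk}-I_{uk}h)\big]-\Gamma_{ru;jk}\Big|\le\|\mu-f\|\,\|\mu'-h\|\le\sqrt{\mathcal E_{rj}(f)\,\mathcal E_{uk}(h)} . \tag{3}$$
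*A fit $\hat\beta$ for the node $r$ satisfies $\mathcal E_{rj}(\hat\pi_{rj})\le D_r(\hat\beta)$. For a fit $\hat\beta$ of the pair $\{r,u\}$, both $\|\mu-\hat\mu\|^2$ and $\|\mu'-\hat\mu'\|^2$ are at most $D_{\{r,u\}}(\hat\beta)$.*

*Proof.* The product inside the expectation in (3) equals $I(A_{rj}-f)(A_{uk}-h)$. Given $I=1$ and $X_{\setminus ru}$, its mean is the conditional covariance of $A_{rj}$ and $A_{uk}$ plus $(\mu-f)(\mu'-h)$. The first inequality follows by Cauchy–Schwarz.

By the tower property, $\mu=\mathbb E[\pi_{rj}\mid I=1,X_{\setminus ru}]$. Jensen's inequality and $I\le I_{rj}$ give $\|\mu-f\|^2\le\mathcal E_{rj}(f)$. The same argument applies to $\mu'-h$, which proves the second inequality.

For positive laws $P,Q$ and events $G'\subseteq G$, the chain rule and Pinsker's inequality give
$$\mathrm{KL}(P\|Q)\ge2P(G)\,\big(P(G'\mid G)-Q(G'\mid G)\big)^2 .$$
Apply this to the true and fitted conditional laws, with $G=\{I_{rj}=1\}$ for a node and $G=\{I=1\}$ for a pair. Taking expectations proves the remaining claims. □

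Many non-edges may have correlated residuals, so keeping all correlated pairs need not give a sparse graph. Screen instead uses each correlation it finds to improve a predictor, which can happen only a bounded number of times. This is what yields the coefficient $1$ in front of $g$ below.

**Lemma 4 (Screening).** *Let $0<\eta\le g$, and suppose the fit at every node $r$ has $D_r(\hat\beta)\le g$. If the batch has $n\ge Kg^2\eta^{-4}\log(pm/\delta)$ samples, then with probability at least $1-\delta$ the graph returned by Screen$(g,\eta)$ contains every pair with $s_{ru}>g+48\eta$.*

*Proof.* By Hoeffding's inequality, with probability at least $1-\delta$ the empirical means of all variables $Z_{rj}Z_{vk}$ and $I_{rj}Z_{v'k'}Z_{vk}$ are within $\eta^2/(2g)$ of their expectations. Assume this event.

Fix $(r,j)$ and put $N=\lfloor g/(16\eta^2)\rfloor$. After at most $N$ updates, $f-\hat\pi_{rj}$ is a linear combination of residuals whose coefficients have $\ell_1$ norm at most $g/(16\eta)$. Hence, for every $(v,k)$,
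$$\Big|(\widehat{\mathbb E}-\mathbb E)\big[(A_{rj}-I_{rj}f)Z_{vk}\big]\Big|\le\Big(1+\frac g{16\eta}\Big)\frac{\eta^2}{2g}\le\eta . \tag{4}$$

Only residuals with $r\notin V_v$ are selected, so $f$ remains a function of $X_{\setminus r}$. For such a residual,
$$\mathbb E[(A_{rj}-I_{rj}f)Z_{vk}]=\mathbb E[I_{rj}(\pi_{rj}-f)Z_{vk}].$$
When $(v,k)$ is selected, (4) shows that this expectation has the chosen sign and absolute value greater than $\eta$. Expanding the square, the update lowers $\mathcal E_{rj}(f)$ by at least $16(2\eta^2-\eta^2)=16\eta^2$.

Initially $\mathcal E_{rj}(f)\le g$, by Lemma 3. An $(N+1)$-st update would make it negative, so no $(v,k)$ qualifies for selection when the loop ends. By (4), the final $f$ satisfies
$$\mathcal E_{rj}(f)\le g,\qquad\big|\mathbb E[(A_{rj}-I_{rj}f)Z_{vk}]\big|\le3\eta\quad\text{whenever } r\notin V_v . \tag{5}$$

Now let $(r,u)$ be a pair outside the returned graph. Since $u\notin L_r$, the final $f$ is a function of $X_{\setminus ru}$. Since $r\notin L_u$, we have $r\notin V_u$. Thus $\hat\pi_{uk}$ is also a function of $X_{\setminus ru}$, and (5) applies with $v=u$. Using (3) with $h=\hat\pi_{uk}$ gives $|\Gamma_{ru;jk}|\le48\eta+g$ for all $j,k$. □

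*Proof of Theorem 1.* Split the samples into four equal batches. There are at most $p+p^2$ fits, each with at most $2p$ groups. By Lemmas 2 and 4, Hoeffding's inequality and a union bound, the following hold together with probability at least $1-\delta$.

- Every node fit has $D_r(\hat\beta)\le\Delta^2+\lambda/10\le\lambda$.
- The graph $F$ contains every pair with $s_{ru}>2\lambda$.
- Every pair fit has $D_{\{r,u\}}(\hat\beta)\le(2\Delta)^2+\lambda/10\le9\lambda/10$.
- Every quantity $16\,\widehat{\mathbb E}[\cdot]$ in Score is within $\lambda/10$ of its expectation.

By Lemma 3, the last two statements give $|\hat s_{ru}-s_{ru}|\le\lambda$ for every edge of $F$.

Part (a). A non-edge has $s_{ru}=0$. If it lies in $F$, then $\hat s_{ru}\le\lambda$, so it is not output.

Part (b). An edge with $s_{ru}>2\lambda$ lies in $F$ and has $\hat s_{ru}>\lambda$. The statement about parameters follows from Lemma 1.

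For the running time, (2) shows that $F$ has at most $p\cdot\mathrm{poly}(m,W,1/\lambda)$ edges. Each fit, each score and the screening of each node costs at most $np\cdot\mathrm{poly}(m,W,1/\lambda)$. □

**Remark 1.** The coefficients of a nodewise pairwise regression do not have second-order accuracy. Take four variables $y_r,y_u,y_1,y_2\in\{0,1\}$ with law proportional to
$$\exp\{y_u(y_1+y_2)+\Delta\,y_r(y_1+y_2+y_1y_2)\}.$$
Consider the population logistic regression of $y_r$ on $(1,y_1,y_2,y_u)$. By implicit differentiation, the derivative of its coefficient vector at $\Delta=0$ is the vector of least-squares coefficients of $y_1+y_2+y_1y_2$. Let $\rho$ be the least-squares residual of $y_1y_2$ on $(1,y_1,y_2)$, and let $\varsigma$ be the logistic function. Then
$$\mathbb E[\rho\,y_u]=\big(\varsigma(2)-2\varsigma(1)+\varsigma(0)\big)\,\mathbb E\rho^2\ne0 .$$
So the non-neighbor $u$ receives a coefficient of order $\Delta$.

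## 4 Higher-Order Fits of Discrete Graphical Models

Let $E_t=\{(r,u):s_{ru}>t\}$, which is a subset of $E^*$ for $t\ge0$. Define
$$\gamma(t)^2=\max_rD^*_r(E_t),\qquad\gamma^2=\max_rD^*_r(\emptyset).$$
Thus $\gamma$ measures the mismatch of the best pairwise fit. The quantity $\gamma(t)$ measures the mismatch that remains once factors on the cliques of $E_t$ may also be fitted. Enlarging $F$ can only decrease $D_r^*(F)$, so $\gamma(t)\le\gamma$. Under (A1), Lemma 2(b) gives $\gamma\le\Delta$.

### 4.1 Assumptions

(B1) **Boundedness:** $\sum_{C\ni r}\|\theta_C\|_2\le W$ for every node $r$.

(B2) **Minimum Strength:** $s_{\min}\ge\alpha$.

(B3) **Quadratic Dominance:** $\gamma(t)^2\le(1-\epsilon)\,t$ for every $t>0$.

The next lemma gives two simple ways to verify (B3). The second compares each edge only with the factors that contain it.

**Lemma 5 (Sufficient Conditions).** *Under (B1), each of the following implies (B3).*

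*(i) $\gamma^2\le(1-\epsilon)s_{\min}$.*

*(ii) The maximum degree is at most $d$, and $d^4\Delta_{ru}^2\le(1-\epsilon)s_{ru}$ for every edge $(r,u)$.*

*Proof.* (i) If $t<s_{\min}$, then $E_t=E^*$ and so $\gamma(t)=0$. Otherwise $\gamma(t)^2\le\gamma^2\le(1-\epsilon)t$.

(ii) Consider a nonzero higher-order factor at $r$ whose set is not a clique of $E_t$. It contains an edge of strength at most $t$ within the closed neighborhood of $r$. There are at most $\binom{d+1}2\le d^2$ such edges. The oscillations of all these factors therefore sum to at most $\sqrt{(1-\epsilon)t}$, and Lemma 2(b) applies. □

**Remark 2.** Condition (i) does not require the pairwise effects to dominate. Fix $m$, $c$, $d$ and a bound on the node parameters, and suppose $\|\theta_C\|_\infty\le a$ for $|C|\ge2$. Then $\gamma^2=O(a^2)$.

Let $\mathbb P_0$ be the product law given by the node parameters. The law of the variables adjacent to $r$ or $u$ is within a factor $1+O(a)$ of their law under $\mathbb P_0$. The weight in Lemma 1 is $w_0+O(a)$, for a constant $w_0$ bounded away from zero. Hence $\Gamma_{ru;jk}=w_0\,\mathbb E_0J+O(a^2)$.

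If every edge has $|\mathbb E_0J|\ge\rho a$ for some $j,k$, then (i) holds, uniformly in $p$, once $a/\rho$ is below a constant. The ratio $\rho$ can be arbitrarily small.

### 4.2 Main Theorem

**Theorem 2.** *Assume (B1)–(B3), and put $M=2cmW/(\epsilon\alpha)$. Procedure 2, run on*
$$n=\Big\lceil K\,\frac{m^2W^2}{\epsilon^5\alpha^2}\Big(\log\frac p\delta+c\log M\Big)\Big\rceil$$
*samples, has the following properties.*

*(a) It takes time $M^{O(c)}\,p^2\log(p/\delta)$.*

*(b) With probability at least $1-\delta$, it outputs exactly $E^*$.*

*Proof.* Part (a). The loop has $T\le1+2\epsilon^{-1}\log(4/\alpha)$ rounds, and $t\ge\alpha$ in each. A node fit has $O(W^2/(\epsilon t))$ nonzero groups, each involving at most $c$ variables. By (2), all sets $L_r$ have size at most some $q=M^{O(1)}$. This bound does not depend on the graph from the previous round.

Any set $S$ of nodes spans at most $q|S|$ edges of $F$. Repeatedly removing a node of minimum degree therefore orders the nodes so that each has at most $2q$ later neighbors. A clique consists of its first node and some later neighbors of that node. So $F$ has at most $p(2q+1)^{c-1}$ cliques of size at most $c$, and they can be listed in time $M^{O(c)}p^2$.

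It follows that $|\mathcal A(U,F)|\le pM^{O(c)}$ in every fit, and that every fit costs $npM^{O(c)}$. There are $Tp$ node fits and at most $pq$ pair fits. Screening and scoring cost $np^2M^{O(1)}$ in total. This proves (a).

Part (b). *Sample sizes.* Put $\mathcal L=\log(p/\delta)+c\log M$. In the round with parameter $t$, give $Km^2W^2\epsilon^{-4}t^{-2}\mathcal L$ samples to the fits and the same number to the screening. This is enough to apply Lemma 2(a) at all nodes, and then Lemma 4, with total failure probability at most $\delta/(2T)$.

The values of $t$ decrease geometrically, so $\sum t^{-2}\le2/(\epsilon\alpha^2)$. The loop therefore stays within the stated sample size. Give $Km^2W^2\alpha^{-2}\mathcal L$ samples to each of the two final stages, with total failure probability at most $\delta/2$. Assume from now on that no failure occurs.

*The invariant.* We show that $F\supseteq E_t$ whenever the loop condition is tested. This holds at the start because $E_4=\emptyset$. If it holds at the start of a round, then Lemma 2(a) and (B3) give, for every node $r$,
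$$D_r(\hat\beta)\le D^*_r(F)+\frac{\epsilon t}4\le\gamma(t)^2+\frac{\epsilon t}4\le\Big(1-\frac{3\epsilon}4\Big)t .$$
Lemma 4 applies with $g=(1-3\epsilon/4)t$ and $\eta=\epsilon t/192$. The new graph contains every pair with strength above $g+48\eta=(1-\epsilon/2)t$. This is the new value of $t$, so the invariant is preserved.

*Pruning.* When the loop ends, $t<\alpha$, so $F\supseteq E^*$ by (B2). Every nonzero factor is then supported on a clique of $F$. By (B1), the true parameters are feasible in every pair fit, so $D^*_{\{r,u\}}(F)=0$ and $D_{\{r,u\}}(\hat\beta)\le\alpha/6$.

By Hoeffding's inequality, every quantity $16\,\widehat{\mathbb E}[\cdot]$ in Score is within $\alpha/6$ of its expectation. Lemma 3 then gives $|\hat s_{ru}-s_{ru}|\le\alpha/3$ for every edge of $F$. Non-edges have strength $0$ and edges have strength at least $\alpha$, so the output is $E^*$. □

The rate $\alpha^{-2}\log p$ cannot be improved, even for Ising models with a single edge [20].

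## 5 Lower Bounds

A statistical query algorithm [21] with tolerance $\tau$ has no direct access to samples. It adaptively submits functions with values in $[-1,1]$, and receives their expectations up to an adversarial error of at most $\tau$. This is the standard model for procedures that use the data only through averages.

**Theorem 3.** *Fix $c\ge3$ and $\epsilon\in(0,1)$, and let $b=c+\lceil c/\epsilon\rceil$. For every $a>0$ that is small enough in terms of $c$ and $\epsilon$, and every $p>b$, there is a family of binary hierarchical models of order $c$ and maximum degree $b-1$ with the following properties.*

*(a) Assumption (B1) holds with $W=1$. Moreover $\Delta=O(a)$, $s_{\min}=\Theta(a^2)$ and*
$$\gamma^2\le(1+\epsilon)\,s_{\min}.$$
*The implied constants depend only on $c$ and $\epsilon$.*

*(b) A statistical query algorithm with tolerance $\tau$ that recovers the graph of every member with probability at least $2/3$ must make at least $\tau^2(p/b)^c/3$ queries.*

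*Proof.* Use the signs $\sigma_v=2A_{v1}-1$, and write $\sigma_S=\prod_{v\in S}\sigma_v$ and $e_i(B)=\sum_{S\subseteq B,\,|S|=i}\sigma_S$. For a set $B$ of $b$ nodes, consider the laws on $\{\pm1\}^p$ proportional to $\exp\sum_{i=1}^c\vartheta_ie_i(B)$.

At $\vartheta=0$, the map $\vartheta\mapsto(\mathbb E\,e_i(B))_{i\le c}$ has a diagonal Jacobian with entries $\binom bi$. By the inverse function theorem, there is $\vartheta=(0,\dots,0,a)+O(a^2)$ with $\mathbb E\,e_i(B)=0$ for all $1\le i<c$. Call this law $\mathbb P_B$. By symmetry,
$$\mathbb E_B\,\sigma_S=0\qquad\text{for }1\le|S|<c . \tag{6}$$
The density of $\mathbb P_B$ with respect to the uniform law $\mathbb P_0$ is $1+a\,e_c(B)+O(a^2)$. Our family consists of the laws $\mathbb P_B$.

Part (a). For $C\subseteq B$ with $1\le|C|=i\le c$, expanding in indicators gives
$$\theta_C=2^i(-1)^{c-i}\binom{b-i}{c-i}a+O(a^2),$$
which is nonzero for small $a$. All other parameters vanish. So the model is hierarchical, its graph is the clique on $B$, (B1) holds with $W=1$, and $\Delta=O(a)$.

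To bound $\gamma$, use the fit $\beta=0$. It is exact at nodes outside $B$. For $r\in B$,
$$\mathbb E_B[\sigma_r\mid X_{\setminus r}]=a\,e_{c-1}(B\setminus\{r\})+O(a^2).$$
A random sign with mean $z$ has divergence $z^2/2+O(z^4)$ from the uniform sign. Hence
$$\gamma^2\le4a^2\binom{b-1}{c-1}+O(a^3).$$

For distinct $r,u\in B$, the conditional means $z_r,z_u$ of $\sigma_r,\sigma_u$ given $X_{\setminus ru}$ both equal $a\,e_{c-1}(B\setminus\{r,u\})+O(a^2)$. Also $\mathbb E_B\,\sigma_r\sigma_u=0$ by (6). Therefore
$$s_{ru}=4\,\big|\mathbb E_B\,\sigma_r\sigma_u-\mathbb E_B\,z_rz_u\big|=4a^2\binom{b-2}{c-1}+O(a^3).$$
The ratio of the two binomial coefficients is $(b-1)/(b-c)<1+\epsilon$, which proves (a) for small $a$.

Part (b). Let $q=\sum_S\hat q(S)\sigma_S$ be a query, so that $\sum_S\hat q(S)^2\le1$. By (6), the nonconstant Fourier coefficients of the density of $\mathbb P_B$ are supported on sets $S\subseteq B$ with $|S|\ge c$. For small $a$, their squares sum to at most $1$. Cauchy–Schwarz gives
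$$(\mathbb E_Bq-\mathbb E_0q)^2\le\sum_{S\subseteq B,\ |S|\ge c}\hat q(S)^2 .$$
Choose $B$ uniformly at random. A fixed set of at least $c$ nodes lies in $B$ with probability at most $(b/p)^c$. By Markov's inequality, $|\mathbb E_Bq-\mathbb E_0q|>\tau$ with probability at most $(b/p)^c/\tau^2$.

Let the oracle answer $\mathbb E_0q$ whenever that answer is allowed. Fix the internal randomness of an algorithm that makes at most $Q$ queries, and consider the run in which every answer is $\mathbb E_0q$. The queries and output of this run do not depend on $B$. The actual run differs from it with probability at most $Q(b/p)^c/\tau^2$, and its output is correct with probability at most $1/\binom pb\le1/3$. Success with probability $2/3$ therefore requires $Q(b/p)^c/\tau^2\ge1/3$. □

Together with Lemma 5(i) and Theorem 2, this places the threshold at $\gamma^2=s_{\min}$. Since $s_{\min}=\Omega(\Delta^2)$ in this family, it also shows that statistical query algorithms of pairwise cost cannot improve the exponent in (A2).

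**Remark 3.** The exponent is optimal for all algorithms if sparse noisy parities are hard to detect. In that problem one observes pairs $(\sigma,y)$, where $\sigma$ is a uniform sign vector and $y$ is a sign. One must decide whether $\mathbb E[y\mid\sigma]$ is $0$, or is $a\sigma_S$ for an unknown set $S$ of given size. All known algorithms take time $p^{\Omega(|S|)}$ (see [11]).

Add two nodes $r,u$. In each sample, give the value $y$ to one of them at random and an independent uniform sign to the other. In the first case the resulting graph is empty. In the second case the density is $1+\frac a2(\sigma_r+\sigma_u)\sigma_S$, so $s_{ru}=a^2$, while $\Delta=O(a)$ for fixed $|S|$. A procedure with the guarantees of Theorem 1 at a threshold $\lambda=o(\Delta^2)$ would distinguish the two cases for a small constant $a$.
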